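# Consistent Multilabel Classification Beyond Averages: Exactly When One Threshold Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

Koyejo, Natarajan, Ravikumar and Dhillon showed that a micro-averaged linear-fractional metric is maximized by thresholding all label marginals at one value, which is a function of the optimal utility. We determine all metrics with this property. We allow any continuous function of the joint law of the label and prediction vectors, for any label distribution with full support. The property holds if and only if, apart from values that do not affect the optimum, the metric is defined implicitly by a monotone function of $M$ label-wise linear scores. This class is much larger than the averaged metrics. It contains the worst-label and median-label $F$-measure, for which the original threshold formula holds unchanged. When the threshold may depend arbitrarily on the distribution, we give necessary and sufficient conditions for smooth metrics, for expected micro-averages on test sets of any size, and for monotone aggregates of label-wise $F_1$ scores. The plug-in algorithm with one tuned threshold remains consistent for the enlarged class.

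## 1 Introduction

A multilabel classifier chooses among $2^M$ label sets, and its optimal choice may depend on the entire conditional distribution of the labels. A common practice is to estimate only the $M$ marginals and tune one threshold. Koyejo et al. [1, Theorem 2] justified this practice for micro-averaged linear-fractional metrics under empirical utility maximization (EUM). Their Bayes classifier is
$$f^*_m(x)=[\![\eta_m(x)>\delta^*]\!],\qquad \delta^*=\frac{d_2\,\mathcal U^*-c_2}{c_1-d_1\,\mathcal U^*},\tag{1}$$
where $\eta_m(x)=\mathbb P(Y_m=1\mid x)$, $\mathcal U^*$ is the optimal utility, and the inequality is reversed if $c_1<d_1\mathcal U^*$. They left open what happens beyond averaged metrics, and under decision-theoretic analysis (DTA), where one maximizes the expected score on a finite test set.

We study both questions in one framework, in which a metric is any function of the joint law of labels and predictions. Our main result, Theorem 2, is a necessary and sufficient condition for the Bayes classifier to have the form (1) with $\delta^*$ a continuous function of $\mathcal U^*$. It does not assume that the metric is averaged, monotone, smooth, or a function of label-wise counts. The reduction to label-wise quantities is part of the conclusion.

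The characterization gives new positive results. Formula (1) is optimal for every quantile of the label-wise scores, and for the worst score over overlapping groups of labels. It also extends to groups of instances. The median-label $F_1$ is a useful example: it is not differentiable, quasi-concave or quasi-convex, and the pooled confusion matrix does not determine it.

We then allow arbitrary shared thresholds. For smooth metrics, the condition becomes a rank-one condition on the gradient (Theorem 3). For DTA micro-averages, it holds only for cost-sensitive Hamming accuracy, whatever the test set size (Corollary 4). For aggregates of label-wise $F_1$ scores, we find the exact number of thresholds needed (Proposition 5). Section 4 proves consistency of the plug-in algorithm, and Section 5 gives a worked example.

### 1.1 Related Work

The result of [1] builds on the binary case [2]. Threshold and cost-sensitive rules were later shown to be optimal for wider families of binary [3, 4], multiclass [5] and budgeted multilabel [6] metrics. For linear-fractional metrics, there are now surrogate regret bounds [7], hypothesis-set guarantees [8], post-processing rates [9] and online algorithms [10]. These works do not characterize the metrics that admit a shared threshold.

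The closest work is by Wang et al. [11], who study functions of the label-wise confusion matrices. They show that some weighted classifier is optimal exactly when the optimal confusion lies on the boundary of the feasible set, and that the weights are shared under micro-averaging. Their criterion involves the data distribution and permits a different threshold for each label. Our criteria concern the metric itself, and decide whether one threshold suffices. In the DTA setting, marginals suffice for the Hamming loss [12] but not for the instance-wise $F$-measure [13]. Corollary 4 extends this contrast to general micro-averages and every test set size.

Several tools are borrowed. Linearizing a ratio at its optimal value is due to Dinkelbach [14], and to Crouzeix et al. [15] for a minimum of ratios. We compare distributions by garbling, following Blackwell [16]. Lemma 8 is a power-diagram argument of the kind used in property elicitation [17]. The implicit form (3) resembles Dekel's implicit utility [18]. The aggregates in Proposition 5 generalize Sugeno integrals and lattice polynomials [19].

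## 2 A Framework for General Multilabel Metrics

Let $\mathcal Y=\{0,1\}^M$, and let $\mathbb P$ be the law of $(X,Y)$, with $X$ in an arbitrary measurable space. Classifiers may be randomized. This changes none of the optimality statements below, since a uniform random variable can be appended to $X$. We write $H\in\mathcal Y$ for the prediction of $\mathbf f$, and $f_m(x)=\mathbb P(H_m=1\mid x)$. The *joint confusion matrix* of $\mathbf f$ is
$$C(\mathbf f)(y,h)=\mathbb P(Y=y,\,H=h).$$

No classifier affects the law $\rho$ of $Y$. We therefore fix $\rho$, and let $\mathbb P$ range over distributions with this label law unless stated otherwise. Put $\pi_m=\mathbb P(Y_m=1)$ and
$$\mathcal C=\Big\{C\ge0:\ \sum_hC(y,h)=\rho(y)\text{ for all }y\Big\}.$$
A *metric* is a function $\Psi:\mathcal C\to\Lambda$, where $\Lambda$ is a compact interval. We write
$$\mathcal U(\mathbf f)=\Psi(C(\mathbf f)),\qquad \mathcal U^*(\mathbb P)=\sup_{\mathbf f}\mathcal U(\mathbf f).$$

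**Examples.** The expectation of any statistic of $N$ iid label–prediction pairs is a polynomial in $C$. Hence all EUM and DTA utilities in [1] are functions of $C$. These include micro-, macro- and instance-averages, rank loss and subset accuracy.

Let $\mathbf f_\delta=([\![\eta_m>\delta]\!])_{m=1}^M$. A *shared-threshold classifier* is one that agrees with some $\mathbf f_\delta$, except that ties $\eta_m(x)=\delta$ may be broken arbitrarily.

**Remark 1.** *A matrix $C\in\mathcal C$ is itself a data distribution, with instance $H$. Its classifiers are stochastic matrices $K$, with confusion matrices $CK$. We call these the recodings of $C$, so that $\mathcal U^*(C)=\sup_K\Psi(CK)$. We call $C$ **$\delta$-stable** if thresholding reproduces it, that is, if $H_m=[\![\mathbb P(Y_m=1\mid H)>\delta]\!]$ almost surely for every $m$.*

### 2.1 Metrics Constructed Without Averaging

**Surplus metrics:** Let $\mathrm{TP}_m=\mathbb P(Y_m=H_m=1)$ and $\gamma_m=\mathbb P(H_m=1)$. Define the *surplus* of label $m$ at threshold $\delta$, and its largest attainable value, by
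$$z^\delta_m(C)=\mathrm{TP}_m-\delta\gamma_m,\qquad Z^\delta_m(\mathbb P)=\mathrm E\,(\eta_m(X)-\delta)_+ .\tag{2}$$
Let $\varphi:\Lambda\to\mathbb R$ be continuous. Call $G:\Lambda\times\mathbb R^M\to\mathbb R$ a *generator* if it is continuous, and nondecreasing in each of its last $M$ arguments. With the convention $\max\emptyset=\min\Lambda$, set
$$\Psi_G(C)=\max\{\lambda\in\Lambda:\ G(\lambda,z^{\varphi(\lambda)}(C))\ge0\},\tag{3}$$
$$V_G(\mathbb P)=\max\{\lambda\in\Lambda:\ G(\lambda,Z^{\varphi(\lambda)}(\mathbb P))\ge0\}.\tag{4}$$
We call $\Psi_G$ a *surplus metric*. For $C\in\mathcal C$, the value $V_G(C)$ is explicit, since $Z^\delta_m(C)=\sum_h\big(\sum_yC(y,h)(y_m-\delta)\big)_+$.

**Max–min metrics:** A *weighting* $w$ consists of bounded measurable functions $w_m(x)\ge0$ with $\sum_m\mathrm E\,w_m=1$. Put
$$\mathrm{TP}_w=\sum_m\mathrm E[w_mf_m\eta_m],\qquad\gamma_w=\sum_m\mathrm E[w_mf_m],\qquad\pi_w=\sum_m\mathrm E[w_m\eta_m].$$
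A fixed nonnegative linear-fractional binary metric then gives the score
$$R_w(\mathbf f)=\frac{c_0(\pi_w)+c_1\mathrm{TP}_w+c_2\gamma_w}{d_0(\pi_w)+d_1\mathrm{TP}_w+d_2\gamma_w}.$$
We assume the denominator is positive for all $\mathbf f$. As in [1], only $c_0$ and $d_0$ depend on the label frequency. For $F_1$, the score is $R_w=2\mathrm{TP}_w/(\pi_w+\gamma_w)$.

Given nonempty sets of weightings $W_1,\dots,W_I$ and caps $\kappa_i\in[0,\infty]$, define
$$\mathcal U(\mathbf f)=\max_{i\le I}\ \min\Big\{\kappa_i,\ \inf_{w\in W_i}R_w(\mathbf f)\Big\}.\tag{5}$$
One uniform weighting gives micro-averaging. Weightings concentrated on single labels give all order statistics of the label-wise scores. Weightings that depend on $x$ give the worst score over subpopulations or covariate shifts, and go beyond functions of $C$.

## 3 Characterizing the Metrics with a Shared-Threshold Bayes Classifier

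We begin by extending formula (1) itself. All proofs are in Appendix A.

**Proposition 1.** *For every distribution and every utility (5), the classifier*
$$f_m^*(x)=[\![(c_1-d_1\mathcal U^*)\,\eta_m(x)>d_2\,\mathcal U^*-c_2]\!],\qquad m\in[M],$$
*is Bayes optimal.*

A single uniform weighting recovers both cases of [1, Theorem 2], without a density assumption. Our main result identifies every continuous metric for which a formula of this kind holds.

**Theorem 2.** *Let $\rho$ have full support. Let $\Psi:\mathcal C\to\Lambda$ and $\varphi:\Lambda\to\mathbb R$ be continuous, with $0<\varphi(\mathcal U^*(\mathbb P))<1$ for all $\mathbb P$. The following are equivalent.*

*(a) For every $\mathbb P$, the classifier $\mathbf f_{\delta^*}$ with $\delta^*=\varphi(\mathcal U^*(\mathbb P))$ is Bayes optimal.*

*(b) There is a generator $G$ such that $\Psi(C)\le V_G(C)$ for all $C\in\mathcal C$, with equality whenever $C$ is $\varphi(V_G(C))$-stable.*

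*In this case, for every $\mathbb P$, the metrics $\Psi$ and $\Psi_G$ have the same optimal utility $V_G(\mathbb P)$, and $\mathbf f_{\delta^*}$ is optimal for both. Every surplus metric satisfies (b). The implication (b)⇒(a) holds without full support, continuity of $\Psi$, or the bounds on $\varphi$.*

Thus surplus metrics are the only examples, up to changes that preserve the optimal utility and the optimal threshold rule for every distribution. Some such freedom is unavoidable, since lowering $\Psi$ on matrices that are never optimal cannot affect (a).

The theorem also describes the role of label dependence. A general metric depends on $4^M-2^M$ free parameters. Under (a), equation (4) determines both $\mathcal U^*$ and $\delta^*$ from the $M$ one-dimensional laws of $\eta_1(X),\dots,\eta_M(X)$. Once $\rho$ is fixed, label dependence cannot even move the threshold.

**Remark 2.** *The metrics of [1] with $c_1>d_1\lambda$ on $\Lambda$ correspond to affine generators:*
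$$\varphi(\lambda)=\frac{d_2\lambda-c_2}{c_1-d_1\lambda},\qquad G(\lambda,z)=c_0-\lambda d_0+\frac{c_1-d_1\lambda}{M}\sum_mz_m .$$
*With $\varphi(\lambda)=\lambda/2$ and $M$ odd, the generator $\operatorname{median}_m(2z_m-\lambda\pi_m)$ gives median-label $F_1$. The generator $M-\sum_me^{-\beta(2z_m-\lambda\pi_m)}$ gives a smooth family running from micro-$F_1$ as $\beta\downarrow0$ to worst-label $F_1$ as $\beta\to\infty$.*

Next we let the threshold depend on $\mathbb P$ in any way. Say that $u:\mathcal Y\times\mathcal Y\to\mathbb R$ has *Hamming form* if
$$u(y,h)=c(y)+\sum_m a_mh_m(y_m-\delta)\tag{6}$$
for some function $c$, weights $a_m>0$ and $\delta\in(0,1)$. Write $\nabla_C(y,h)=\partial\Psi/\partial C(y,h)$.

**Theorem 3.** *Let $\rho$ have full support, and let $\Psi$ be continuously differentiable near $\mathcal C$. Suppose that, whenever $\Psi(C)=\mathcal U^*(C)$, correct predictions are strictly best to first order:*
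$$\nabla_C(y,y)>\nabla_C(y,h)\quad\text{for all }h\neq y.\tag{7}$$
*Then every $\mathbb P$ has a shared-threshold Bayes classifier if and only if every $C\in\mathcal C$ has a best recoding at which the gradient has Hamming form.*

For a metric of the label-wise true and false positives, Hamming form says that the ratio of $\partial\Psi/\partial\mathrm{FP}_m$ to $\partial\Psi/\partial\mathrm{TP}_m$ is the same for all $m$. Micro-averages meet this rank-one condition, which recovers the threshold sharing in [11] for these metrics. The necessity part settles the question for DTA micro-averages.

**Corollary 4.** *Let $M\ge2$ and $N\ge1$. Let $\psi$ be a real function of the four confusion counts, pooled over $N$ examples and $M$ labels. Suppose that, for any fixed labels, the error-free prediction uniquely maximizes $\psi$. The DTA utility $\mathrm E[\psi]$ has a shared-threshold Bayes classifier for every distribution, over all label laws, if and only if*
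$$\psi=c(\mathrm{TP}+\mathrm{FN})+a\,\mathrm{TP}-b\,\mathrm{FP}$$
*for some function $c$ and constants $a,b>0$.*

The case $N=1$ is the expectation of an instance-averaged metric. The equivalence of instance- and micro-averaging in [1] is therefore specific to the EUM definition.

Finally, macro-averaging uses $M$ thresholds [1, Proposition 3], while Proposition 1 uses one. The next result gives the exact number for any monotone aggregate of the label-wise $F_1$ scores $R_1,\dots,R_M$. Let $\mathcal S_k$ be the set of vectors in $[0,1]^M$ whose coordinates take at most $k$ distinct nonzero values.

**Proposition 5.** *Let $A:[0,1]^M\to\mathbb R$ be continuous and nondecreasing, let $\mathcal U=A(R_1,\dots,R_M)$, and let $k\ge1$. The following are equivalent.*

*(a) Every distribution with all $\pi_m>0$, over all label laws, has a Bayes classifier that thresholds the marginals using at most $k$ distinct thresholds.*

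*(b) $A(r)=\max\{A(r'):r'\in\mathcal S_k,\ r'\le r\}$ for all $r$.*

*In particular, suppose $A$ is symmetric and commutes with increasing affine maps of $[0,1]$ into itself. Then one threshold suffices if and only if $A$ is an order statistic.*

## 4 Consistent Plug-in Estimation

The algorithm of [1] applies to the enlarged class, with the new metric used for validation.

---

**Algorithm 1:** Plug-in estimator with one threshold

**Input:** an iid sample and a metric.

1. Split the sample into a training part and a validation part of size $n$.
2. Estimate $\hat\eta_1,\dots,\hat\eta_M$, with values in $[0,1]$, on the training part. Put $\hat{\mathbf f}_\delta=([\![\hat\eta_m>\delta]\!])_m$.
3. Choose $\hat\delta\in[0,1]$ to maximize the validation metric of $\hat{\mathbf f}_\delta$. There are at most $nM+1$ candidates.

**Return:** $\hat{\mathbf f}_{\hat\delta}$.

---

Write $\epsilon_m=\mathrm E_X|\hat\eta_m(X)-\eta_m(X)|$.

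**Theorem 6.** *(i) Let $\Psi$ be defined on all probability matrices on $\mathcal Y\times\mathcal Y$, and be continuous at the points of $\mathcal C$. Suppose some $\mathbf f_\delta$ with $\delta\in[0,1)$ is Bayes optimal. If $n\to\infty$ and $\epsilon_m\xrightarrow{p}0$ for all $m$, then Algorithm 1 is consistent.*

*(ii) Consider (5) for $F_1$, with $J$ distinct weightings in total, none depending on $x$. Conditionally on the training part, with probability at least $1-\alpha$,*
$$\mathcal U^*-\mathcal U(\hat{\mathbf f}_{\hat\delta})\le\max_w\frac{2\sum_mw_m\epsilon_m}{\pi_w}+\frac{8}{\min_w\pi_w}\cdot\frac{2+\sqrt{\tfrac12\log(3J/\alpha)}}{\sqrt n}.$$

Part (i) applies to the metrics characterized by Theorem 2, and by Proposition 5 with $k=1$. It applies to those of Theorem 3 when the $\eta_m(X)$ have no atoms. Part (ii) extends regret bounds of the type in [7] from averages to max–min metrics.

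## 5 A Worked Example

Let $X$ be uniform on four points, with marginals
$$\eta_1=(1,1,0.4,0),\qquad\eta_2=(0.6,0.4,0,0),\qquad\eta_3=(0.2,0,0,0).$$
The label-wise $F_1$ scores of $\mathbf f_\delta$ are as follows, with each label's optimum in bold.

| $\delta$ | $R_1$ | $R_2$ | $R_3$ |
|---|---|---|---|
| $[0,0.2)$ | 8/9 | **2/3** | **1/3** |
| $[0.2,0.4)$ | 8/9 | **2/3** | 0 |
| $[0.4,0.6)$ | **10/11** | 3/5 | 0 |
| $[0.6,1)$ | **10/11** | 0 | 0 |

No row attains all three optima, so one threshold does not maximize the mean score. The worst, median and best scores have optimal values $1/3$, $2/3$ and $10/11$. Proposition 1 gives the thresholds $\mathcal U^*/2=1/6$, $1/3$ and $5/11$. These lie in the first, second and third rows, and each attains the corresponding optimum.

## 6 Conclusions and Future Work

We have replaced the sufficient condition of [1] by a necessary and sufficient one. A continuous metric admits a shared threshold determined continuously by its optimal utility exactly when it is equivalent, in the sense of Theorem 2, to a surplus metric.

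Two cases remain open. The necessity parts of Theorems 2 and 3 use full support, and hard constraints among labels may allow further metrics. For nonsmooth metrics with an unrestricted threshold, our characterization covers only aggregates of label-wise $F_1$ scores.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

The $[0,1]^M$-valued functions form a weakly compact subset of $L^2(\mathbb P_X)^M$, on which each $R_w$ is weakly continuous. So (5) is weakly upper semicontinuous, and some $\mathbf f$ attains $\lambda=\mathcal U^*$. Choose $i$ with $\kappa_i\ge\lambda$ and $R_w(\mathbf f)\ge\lambda$ for all $w\in W_i$.

The inequality $R_w(\mathbf f)\ge\lambda$ is equivalent to
$$c_0(\pi_w)-\lambda d_0(\pi_w)+\sum_m\mathrm E\big[w_mf_m\big((c_1-\lambda d_1)\eta_m+c_2-\lambda d_2\big)\big]\ge0 .$$
The classifier $\mathbf f^*$ maximizes each integrand pointwise, for every $w$ at once. Hence $R_w(\mathbf f^*)\ge\lambda$ on $W_i$, and $\mathcal U(\mathbf f^*)\ge\lambda$. ∎

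### A.2 Two Lemmas

Let $(1-t)\mathbb P\oplus t\mathbb Q$ denote the mixture in which the instance also records which component it came from. Inequalities between vectors are coordinatewise.

**Lemma 7.**

1. *If $C=C(\mathbf f)$ under $\mathbb P$, then $\Psi(C)\le\mathcal U^*(C)\le\mathcal U^*(\mathbb P)$ and $z^\delta(C)\le Z^\delta(C)\le Z^\delta(\mathbb P)$.*
2. *If $C$ is $\delta$-stable, then $z^\delta(C)=Z^\delta(C)$. The matrix $C(\mathbf f_\delta)$ is $\delta$-stable, and its surplus is $Z^\delta(\mathbb P)$.*
3. *Along $(1-t)\mathbb P\oplus t\mathbb Q$, both $Z^\delta$ and $C(\mathbf f_\delta)$ are affine in $t$.*
4. *If $\Psi$ is continuous, then Bayes classifiers exist, and $\mathcal U^*$ is continuous on $\mathcal C$ and along such mixtures.*

*Proof.* (1) A recoding of $\mathbf f$ is a classifier for $\mathbb P$, and the identity is a recoding. Apply this both to $\Psi$ and to $z_m^\delta$, whose maximum over classifiers is $Z_m^\delta$.

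(2) The surplus identities follow from (2). For $H=\mathbf f_\delta(X)$, the probability $\mathbb P(Y_m=1\mid H=h)$ is an average of values of $\eta_m$. These all exceed $\delta$ if $h_m=1$, and none does if $h_m=0$.

(3) Conditional probabilities within each component are unchanged by mixing.

(4) Randomized classifiers form a weakly compact convex subset of $L^2(\mathbb P_X)^{\mathcal Y}$, on which $C(\cdot)$ is affine and weakly continuous. So the attainable matrices form a compact convex set. For a mixture, they are the matrices $(1-t)C+tC'$ with $C$ attainable under $\mathbb P$ and $C'$ under $\mathbb Q$. Both continuity claims now follow from uniform continuity of $\Psi$ on $\mathcal C$. ∎

For a probability vector $p$ on $\mathcal Y$, put $\eta_m(p)=\sum_yp(y)y_m$ and $\tau_\delta(p)=([\![\eta_m(p)>\delta]\!])_m$. Call $p$ *tie-free* if no $\eta_m(p)$ equals $\delta$. Let $O_h$ be the set of strictly positive, tie-free $p$ with $\tau_\delta(p)=h$. For $\delta\in(0,1)$, it is relatively open and contains a product distribution.

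**Lemma 8.** *Let $\delta\in(0,1)$. Suppose $\tau_\delta(p)$ maximizes $h\mapsto\sum_yp(y)u(y,h)$ for a dense set of $p$. Then $u$ has the form (6) with this $\delta$ and weights $a_m\ge0$.*

*Proof.* By continuity, $h$ is a maximizer throughout the closure of $O_h$. Fix $h$ with $h_m=0$, and put $d=u(\cdot,h+e_m)-u(\cdot,h)$.

Take a strictly positive product distribution $p_0$ with $\eta_m(p_0)=\delta$, and with every other marginal strictly on the side of $\delta$ given by $h$. Each nearby $p$ with $\eta_m(p)=\delta$ lies in the closures of both $O_h$ and $O_{h+e_m}$, so $\langle p,d\rangle=0$. By scaling, $d$ annihilates a relatively open subset of the hyperplane $\{p\in\mathbb R^{\mathcal Y}:\sum_yp(y)(y_m-\delta)=0\}$. Therefore $d(y)=a_m(h)(y_m-\delta)$ for a scalar $a_m(h)$. Optimality of $h+e_m$ on $O_{h+e_m}$ gives $a_m(h)\ge0$.

Now let $l\ne m$ and $h_l=h_m=0$. Computing $u(\cdot,h+e_l+e_m)-u(\cdot,h)$ in both orders gives
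$$\big(a_m(h)-a_m(h+e_l)\big)(y_m-\delta)=\big(a_l(h)-a_l(h+e_m)\big)(y_l-\delta)\quad\text{for all }y .$$
Varying $y_m$ alone shows that $a_m(h)=a_m(h+e_l)$. So $a_m$ does not depend on $h$, and (6) holds with $c=u(\cdot,0)$. ∎

We also use a reference distribution $\mathbb P^\circ$, for $\rho$ of full support. Its instance is a Dirichlet vector $p$ with parameter $\rho$, and $Y\mid p\sim p$. Its label law is $\rho$, and $p$ has a positive density on the open simplex. For $\delta\in(0,1)$, ties have probability zero and every $O_h$ has positive probability.

### A.3 Proof of Theorem 2

**(b) implies (a).** Fix $\mathbb P$, and let $\lambda=V_G(\mathbb P)$ and $\delta=\varphi(\lambda)$. Lemma 7(1) and monotonicity of $G$ give
$$\Psi(C(\mathbf f))\le V_G(C(\mathbf f))\le\lambda\quad\text{for every }\mathbf f.$$
For $C=C(\mathbf f_\delta)$, Lemma 7(2) gives $Z^\delta(C)=Z^\delta(\mathbb P)$, so $V_G(C)=\lambda$. Since $C$ is $\delta$-stable, (b) gives $\Psi(C)=\lambda$. Hence $\mathcal U^*(\mathbb P)=V_G(\mathbb P)$, and (a) holds.

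**Surplus metrics satisfy (b).** We have $\Psi_G\le V_G$ because $z^\delta\le Z^\delta$. If $\lambda=V_G(C)$ and $C$ is $\varphi(\lambda)$-stable, then $z^{\varphi(\lambda)}(C)=Z^{\varphi(\lambda)}(C)$, so $\Psi_G(C)\ge\lambda$. Applying the previous paragraph to both $\Psi$ and $\Psi_G$ proves the claim about their common optimum.

**(a) implies (b).** Assume (a). The main step is the following comparison.

**Claim.** *If $\delta=\varphi(\mathcal U^*(\mathbb P))$ and $Z^\delta(\mathbb P')\ge Z^\delta(\mathbb P)$, then $\mathcal U^*(\mathbb P')\ge\mathcal U^*(\mathbb P)$.*

In Steps 1–3, $\lambda\in\Lambda$ is any level with $\delta=\varphi(\lambda)\in(0,1)$.

*Step 1: thresholding preserves the level.* Suppose $\mathcal U^*(\mathbb Q)\ge\lambda$, and let $C=C(\mathbf f_\delta)$ under $\mathbb Q$. We show that $\mathcal U^*(C)\ge\lambda$.

Suppose not. By the intermediate value theorem, some mixture $(1-t)C\oplus t\mathbb Q$ has optimal utility exactly $\lambda$. By (a), thresholding at $\delta$ is optimal for this mixture. Since $C$ is $\delta$-stable, the resulting confusion matrix is $(1-t)C+tC=C$. Thus $\Psi(C)=\lambda>\mathcal U^*(C)$, which contradicts Lemma 7(1).

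*Step 2: elementary moves preserve the level.* Define
$$\mathcal R_\delta=\Big\{C\in\mathcal C:\ C>0,\ \ (2h_m-1)\sum_yC(y,h)(y_m-\delta)>0\ \text{ for all }h,m\Big\}.$$
This set is convex, and open in the affine hull of $\mathcal C$. Its subset $S=\{C\in\mathcal R_\delta:\mathcal U^*(C)\ge\lambda\}$ is relatively closed.

Given a tie-free $p$ and any $h$, the corresponding *move* is the matrix $D$ that subtracts $p$ from column $h$ and adds $p$ to column $\tau_\delta(p)$.

Let $C\in S$ and let $t>0$ be small. Form a distribution $\mathbb Q$ by removing the mass $tp$ from column $h$ of $C$ and assigning it to a new instance. Merging this instance back into $h$ recovers $C$, so $\mathcal U^*(\mathbb Q)\ge\lambda$. The inequalities defining $\mathcal R_\delta$ are strict, so thresholding $\mathbb Q$ at $\delta$ sends each old instance to itself. It sends the new instance to $\tau_\delta(p)$. The resulting confusion matrix is $C+tD$, and Step 1 gives $C+tD\in S$.

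This extends to any $T>0$ with $C+TD\in\mathcal R_\delta$. Indeed, $\{t\in[0,T]:C+tD\in S\}$ is closed and nonempty. By the previous paragraph, its maximum cannot be less than $T$.

Now let $\mathcal K$ be the convex cone generated by the moves. Suppose $C\in S$ and $C+E\in\mathcal R_\delta$, where $E=E_1+\dots+E_q$ is a sum of positive multiples of moves. Add $E_1/j,\dots,E_q/j$ in turn, and repeat this $j$ times. Every intermediate point lies within $\sum_i\|E_i\|/j$ of the segment $[C,C+E]$, which is compact in $\mathcal R_\delta$. For large $j$, all these points lie in $\mathcal R_\delta$, and hence in $S$. Since $\mathcal R_\delta$ is open and $S$ is closed in it, passing to limits gives
$$C\in S,\quad C'\in\mathcal R_\delta,\quad C'-C\in\overline{\mathcal K}\quad\Longrightarrow\quad C'\in S.\tag{8}$$

*Step 3: the moves generate every increase of surplus.* Let $C,C'\in\mathcal C$ satisfy $z^\delta(C')\ge z^\delta(C)$. We show that $C'-C\in\overline{\mathcal K}$.

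Otherwise, separation gives a $u$ with $\langle u,D\rangle\ge0$ for every move $D$, and $\langle u,C'-C\rangle<0$. The first condition says that $\tau_\delta(p)$ maximizes $\sum_yp(y)u(y,\cdot)$ for every tie-free $p$. By Lemma 8, $u$ has the form (6) with $a_m\ge0$. The rows of $C'-C$ sum to zero, so
$$\langle u,C'-C\rangle=\sum_ma_m\big(z_m^\delta(C')-z_m^\delta(C)\big)\ge0,$$
a contradiction.

*Step 4: arbitrary distributions.* Take $\mathbb P,\mathbb P',\delta$ as in the Claim. Let $\mathbb P^{\rm id}$ be the distribution with $X=Y$. Fix $\theta\in(0,1)$, and put $\mathbb Q=(1-\theta)\mathbb P'\oplus\theta\,\mathbb P^{\rm id}$. We first check that
$$Z^s(\mathbb Q)\ge Z^s(\mathbb P)\quad\text{for all }s\text{ near }\delta.\tag{9}$$

For $s\in(0,1)$, every distribution has $Z^s_m\le(1-s)\pi_m$, with equality exactly when $\eta_m\in\{0,1\}$ almost surely. There are two cases for each $m$.

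- If $Z_m^\delta(\mathbb P')<(1-\delta)\pi_m$, then $Z_m^\delta(\mathbb Q)>Z_m^\delta(\mathbb P)$. This persists near $\delta$ by continuity.
- Otherwise $\eta_m\in\{0,1\}$ under $\mathbb Q$, so $Z^s_m(\mathbb Q)$ is maximal for every $s\in(0,1)$.

This proves (9). Now set
$$\mathbb P_\varepsilon=(1-\varepsilon)\mathbb P\oplus\varepsilon\mathbb P^\circ,\quad \mathbb Q_\varepsilon=(1-\varepsilon)\mathbb Q\oplus\varepsilon\mathbb P^\circ,\quad \lambda_\varepsilon=\mathcal U^*(\mathbb P_\varepsilon),\quad\delta_\varepsilon=\varphi(\lambda_\varepsilon).$$
Then $\delta_\varepsilon\in(0,1)$, and $\delta_\varepsilon\to\delta$ as $\varepsilon\to0$. Let $C$ and $C'$ be the confusion matrices of $\mathbf f_{\delta_\varepsilon}$ under $\mathbb P_\varepsilon$ and $\mathbb Q_\varepsilon$.

Both matrices lie in $\mathcal R_{\delta_\varepsilon}$. The component $\mathbb P^\circ$ satisfies each defining inequality strictly, and the other component satisfies it weakly. For small $\varepsilon$, (9) and Lemma 7 give $z^{\delta_\varepsilon}(C')\ge z^{\delta_\varepsilon}(C)$.

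Apply Steps 1–3 at level $\lambda_\varepsilon$. Step 1 gives $C\in S$. Step 3 and (8) then give $C'\in S$. Hence
$$\mathcal U^*(\mathbb Q_\varepsilon)\ge\mathcal U^*(C')\ge\mathcal U^*(\mathbb P_\varepsilon).$$
Letting $\varepsilon\to0$ and then $\theta\to0$ proves the Claim.

*Step 5: the generator.* Let
$$\mathcal A=\Big\{\big(\mathcal U^*(C),\ Z^{\varphi(\mathcal U^*(C))}(C)+v\big):\ C\in\mathcal C,\ v\in\mathbb R^M_{\ge0}\Big\}.$$
This is the sum of a compact set and a closed cone, so it is closed. It is also upward closed in its last $M$ coordinates. Hence $G=-\operatorname{dist}(\cdot,\mathcal A)$ is a generator, and $G\ge0$ exactly on $\mathcal A$.

By construction, $V_G(C)\ge\mathcal U^*(C)$. Conversely, suppose $(\lambda,Z^{\varphi(\lambda)}(C))\in\mathcal A$. Then some $\tilde C$ has $\mathcal U^*(\tilde C)=\lambda$ and $Z^{\varphi(\lambda)}(\tilde C)\le Z^{\varphi(\lambda)}(C)$. The Claim gives $\mathcal U^*(C)\ge\lambda$. Thus $V_G=\mathcal U^*\ge\Psi$ on $\mathcal C$.

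Finally, suppose $C$ is $\varphi(\mathcal U^*(C))$-stable. For the distribution $C$, the classifier in (a) is then the identity. So $\Psi(C)=\mathcal U^*(C)=V_G(C)$. ∎

### A.4 Proof of Theorem 3

The attainable matrices form a convex set. So a Bayes classifier with confusion matrix $C$ also maximizes $\langle\nabla_C,C(\mathbf f)\rangle$ over $\mathbf f$. Its prediction therefore almost surely maximizes
$$h\mapsto\sum_y\mathbb P(Y=y\mid X)\,\nabla_C(y,h).\tag{10}$$

**Sufficiency.** Follow a Bayes classifier by a best recoding at which the gradient has Hamming form. The result is again a Bayes classifier. By (10), its prediction maximizes $\sum_ma_mh_m(\eta_m(X)-\delta)$, with all $a_m>0$. It is therefore a shared-threshold classifier.

**Necessity.** Fix $C$. For the distribution $(1-\varepsilon)C\oplus\varepsilon\mathbb P^\circ$, take a shared-threshold Bayes classifier. Let $\delta_\varepsilon$ be its threshold, and write its confusion matrix as $C_\varepsilon=(1-\varepsilon)CK_\varepsilon+\varepsilon C^\circ_\varepsilon$.

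Along a subsequence $\varepsilon\to0$, we have $K_\varepsilon\to K$ and $C_\varepsilon\to\tilde C=CK$. Lemma 7(4) gives $\Psi(\tilde C)=\mathcal U^*(C)$, so $\tilde C$ is a best recoding. Lemma 7(1) then gives $\Psi(\tilde C)=\mathcal U^*(\tilde C)$. So (7) holds at $\tilde C$, and by continuity at $C_\varepsilon$ for small $\varepsilon$.

Apply (10) on the component $\mathbb P^\circ$. It shows that $\tau_{\delta_\varepsilon}(p)$ is optimal for $\nabla_{C_\varepsilon}$ at almost every $p$. If $\delta_\varepsilon\notin(0,1)$, one constant prediction would be optimal for all $p$, contradicting (7). Lemma 8 therefore gives the form (6) for $\nabla_{C_\varepsilon}$.

The coefficients in (6) are bounded, because the gradients are. Along a further subsequence, the form passes to $\nabla_{\tilde C}$, with $a_m\ge0$ and $\delta\in[0,1]$. Condition (7) gives $a_m\delta>0$ and $a_m(1-\delta)>0$, so $\nabla_{\tilde C}$ has Hamming form.

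For the given $C$, this argument used (7) only at a best recoding of $C$. ∎

### A.5 Proof of Corollary 4

If $\psi$ has the stated form, thresholding at $b/(a+b)$ is optimal.

For the converse, let $\nu(y,h)$ be the four confusion counts of one example. The utility $\Psi(C)=\mathrm E[\psi]$ is a homogeneous polynomial of degree $N$, with
$$\nabla_C(y,h)=N\,\mathrm E\,\psi\Big(\nu(y,h)+\sum_{i=2}^N\nu(Y^{(i)},H^{(i)})\Big),$$
where the pairs are iid from $C$. Fix $\rho$ of full support, and let $C^{\rm id}=\operatorname{diag}(\rho)$. The hypothesis on $\psi$ gives (7) at $C^{\rm id}$, and hence near it.

We check that, for $C$ near $C^{\rm id}$, the only maximizer of $K\mapsto\Psi(CK)$ is the identity matrix $\mathrm{Id}$. This holds at $C^{\rm id}$, so by compactness all maximizers tend to $\mathrm{Id}$ as $C\to C^{\rm id}$. Moreover,
$$\frac{\partial\Psi(CK)}{\partial K(h,h')}=\sum_yC(y,h)\nabla_{CK}(y,h').$$
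At $(C^{\rm id},\mathrm{Id})$, and hence nearby, this is strictly largest at $h'=h$. So a maximizer has no off-diagonal mass.

By the necessity argument in A.4, $\nabla_C$ has Hamming form for all $C\in\mathcal C$ near $C^{\rm id}$. Take $(y,h)$ and $(y',h')$ with $y_1=y_1'$ and $h_1=h'_1=0$. The homogeneous polynomial
$$\nabla_C(y,h+e_1)-\nabla_C(y,h)-\nabla_C(y',h'+e_1)+\nabla_C(y',h')$$
vanishes on a nonempty relatively open subset of $\mathcal C$, and therefore on all of $\mathcal C$. This holds for every $\rho$ of full support, so the polynomial is zero. Each coefficient is a positive multiple of the same combination of values of $\psi$, for one fixed choice of the other $N-1$ examples. All these combinations therefore vanish.

For $j\in\{0,1\}$, let $\Delta_j(\nu)$ be the change in $\psi$ when an entry with true label $j$ has its prediction switched from 0 to 1, and the other $NM-1$ entries have counts $\nu$. Place the switched entry at label 1 of example 1. Any other entry can be placed at label 2 of that example. The previous paragraph then shows that $\Delta_j$ is unchanged when one other entry changes type.

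Such changes connect all count vectors $\nu$. Hence $\Delta_1=a$ and $\Delta_0=-b$ are constants. Starting from the all-zero prediction gives the stated form, and the hypothesis on $\psi$ gives $a,b>0$. ∎

### A.6 Proof of Proposition 5

For $s\in[0,1]$,
$$R_m(\mathbf f)\ge s\iff\mathrm E[f_m(2\eta_m-s)]\ge s\pi_m,\tag{11}$$
and equality on one side is equivalent to equality on the other. Thresholding at $s/2$ maximizes the expectation.

**(b) implies (a).** Let $r_m=\max_{\mathbf f}R_m(\mathbf f)$, so that $\mathcal U^*\le A(r)$. Choose $r'\le r$ in $\mathcal S_k$ with $A(r')=A(r)$. By (11), thresholding label $m$ at $r'_m/2$ gives $R_m\ge r'_m$. Labels with $r'_m=0$ can reuse any threshold. This attains $A(r)$ with at most $k$ thresholds.

**(a) implies (b).** For $s\in(0,1)$, the function $g(\eta)=(2\eta-s)_+-s\eta$ is positive at $1$ and negative at $s/4$. So there is a mixture $\mu_s$ of these two point masses and the uniform law on $[0,1]$, with positive weights, such that $\int g\,d\mu_s=0$. If $\eta_m\sim\mu_s$, then (11) shows that $\max R_m=s$. Because of the uniform component, $s/2$ is the only threshold attaining this value.

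Fix $r\in(0,1)^M$ and $0<\varepsilon<\min_m r_m$. Among the vectors $r'$ with $\varepsilon\mathbf 1\le r'\le r$ and $A(r')=A(r)$, choose one with the least coordinate sum. Let $X=(\eta_1,\dots,\eta_M)$ have independent coordinates $\eta_m\sim\mu_{r'_m}$, and let the labels be conditionally independent with these marginals. Then $\mathcal U^*=A(r')$.

The classifier from (a) has scores $R\le r'$ with $A(R)=A(r')$. By minimality, $\max(R_m,\varepsilon)=r'_m$ for all $m$. Each label with $r'_m>\varepsilon$ therefore attains its optimum, and uses the threshold $r'_m/2$. So $r'$ takes at most $k$ values other than $\varepsilon$.

Let $\varepsilon\to0$ along a subsequence on which $r'$ converges. Since $\mathcal S_k$ is closed, this proves (b) at $r$. A second passage to the limit extends (b) to all of $[0,1]^M$.

**Order statistics.** These satisfy (b) with $k=1$. Conversely, suppose (b) holds with $k=1$, and $A$ commutes with the affine maps. Then $A(\mathbf 0)=0$, $A(\mathbf 1)=1$ and
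$$A(r)=\max_{T\neq\emptyset}A(\mathbf 1_T)\min_{m\in T}r_m.$$
At $r=(\mathbf 1+\mathbf 1_T)/2$, this reads $(1+A(\mathbf 1_T))/2=\max\{1/2,A(\mathbf 1_T)\}$. Hence $A(\mathbf 1_T)\in\{0,1\}$. Symmetry and monotonicity give $A(\mathbf 1_T)=[\![|T|\ge j]\!]$ for some $j$, so $A$ is the $j$-th largest coordinate. ∎

### A.7 Proof of Theorem 6

Condition on the training part. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [20] states that an empirical distribution function on $n$ iid points has uniform error above $t$ with probability at most $2e^{-2nt^2}$.

**(i)** Fix $(y,h)$. Put $L=\max_{m:h_m=0}\hat\eta_m(X)$ and $L'=\min_{m:h_m=1}\hat\eta_m(X)$, with values $-1$ and $2$ for empty index sets. Then
$$[\![Y=y,\ \hat{\mathbf f}_\delta(X)=h]\!]=[\![Y=y,\ L\le\delta]\!]-[\![Y=y,\ \max(L,L')\le\delta]\!].$$
By DKW, the validation confusion matrix approaches $C(\hat{\mathbf f}_\delta)$ uniformly in $\delta$, at a rate independent of $\hat\eta$. Since $\Psi$ is continuous at the points of the compact set $\mathcal C$,
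$$\sup_{\delta\in[0,1]}\mathcal U(\hat{\mathbf f}_\delta)-\mathcal U(\hat{\mathbf f}_{\hat\delta})\xrightarrow{p}0.$$

Let $\mathbf f_\delta$ be Bayes optimal. As $s\downarrow\delta$, we have $C(\mathbf f_s)\to C(\mathbf f_\delta)$. So we can choose $s\in(\delta,1)$ that is not an atom of any $\eta_m(X)$, with $\mathcal U(\mathbf f_s)$ arbitrarily close to $\mathcal U^*$.

For every $t>0$, the classifiers $\hat{\mathbf f}_s$ and $\mathbf f_s$ disagree on label $m$ with probability at most $\mathbb P(|\eta_m-s|\le t)+\epsilon_m/t$. Hence $\mathcal U(\hat{\mathbf f}_s)\xrightarrow{p}\mathcal U(\mathbf f_s)$, and consistency follows.

**(ii)** Let $\lambda=\mathcal U^*$ and $\delta=\lambda/2$, and take $W_i$ as in A.1. Where $\hat{\mathbf f}_\delta$ and $\mathbf f_\delta$ disagree on label $m$, we have $|\eta_m-\delta|\le|\hat\eta_m-\eta_m|$. So for $w\in W_i$, the classifier $\hat{\mathbf f}_\delta$ satisfies
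$$2\mathrm{TP}_w-\lambda(\pi_w+\gamma_w)\ge-2\sum_mw_m\epsilon_m.$$
Thus $\mathcal U^*-\mathcal U(\hat{\mathbf f}_\delta)$ is at most the first term of the bound.

Each of $\mathrm{TP}_w$, $\gamma_w$ and $\pi_w$ is a convex combination of label-wise tail probabilities. Integrating DKW shows that its validation error, maximized over thresholds, has expectation at most $2/\sqrt n$. Changing one example changes this error by at most $1/n$. By McDiarmid's inequality [21], it exceeds its expectation by $t$ with probability at most $e^{-2nt^2}$. So with probability at least $1-\alpha$, all $3J$ errors are at most
$$\xi=\frac{2+\sqrt{\tfrac12\log(3J/\alpha)}}{\sqrt n}.$$

Write hats for validation quantities, with $0/0=0$. On this event, for every threshold,
$$|\hat R_w-R_w|=\frac{\big|2(\widehat{\mathrm{TP}}_w-\mathrm{TP}_w)-\hat R_w(\hat\pi_w+\hat\gamma_w-\pi_w-\gamma_w)\big|}{\pi_w+\gamma_w}\le\frac{4\xi}{\pi_w}.$$
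The utility (5) is 1-Lipschitz in the scores for the maximum norm. Choosing $\hat\delta$ in place of $\delta$ therefore loses at most $8\xi/\min_w\pi_w$. ∎
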